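\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\SY}{\Sigma_Y}
\newcommand{\SZ}{\Sigma_Z}
\newcommand{\SW}{\Sigma_W}
\DeclareMathOperator{\tr}{tr}

\title{One Relative-Entropy Inequality Proves\\ Informational Collapse in $\beta$-VAEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\beta$-VAE trades reconstruction quality for closeness of the encoder to a
fixed prior. Vu, Wan and Wei showed that for every $\beta>1$, iterating the
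stationarity equations of the linear-Gaussian model leads to the trivial
solution, where the latents carry no information about the generative factors.
We give a simpler proof. Each update makes a certain combination of log-densities
depend on one variable only. Averaging it under two laws with a common marginal
shows that the relative entropy from the trivial solution to the current model
shrinks by a factor of at least $\beta$ per iteration. This one scalar inequality
yields the limits of all four parameter matrices and an explicit bound on the
mutual information. Its derivation also applies to arbitrary priors and data
distributions when the encoder and decoder are unrestricted.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A variational autoencoder \citep{kingma} learns a stochastic encoder and decoder
by balancing a reconstruction loss against a Kullback--Leibler (KL) penalty. The
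$\beta$-VAE \citep{higgins} multiplies the penalty by $\beta$, with the aim of
separating the factors that generated the data. A large penalty can instead
remove those factors from the representation altogether.

\citet[Theorem~3.2]{vww} make this precise for a linear-Gaussian model with
learned noise covariances: when $\beta>1$, the fixed-point iteration of the
stationarity equations converges to an encoder that ignores its input. Their
proof is short, but it combines four separate matrix arguments. It bounds the
encoder covariance in the Loewner order, unrolls a recursion for the encoder
gain, estimates the result in spectral norm, and passes to the limit in a
determinant formula for the mutual information.

We prove the same theorem by following a single number. Let $\Pi$ be the law
under which the latent is drawn from the prior independently of the data, and let
$Q_t$ be the joint law of latent and data after $t$ iterations. We show that
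\[
\KL{\Pi}{Q_t}\;\ge\;\beta\,\KL{\Pi}{Q_{t+1}}+(\beta-1)\,\KL{Q_{t+1}}{\Pi}.
\]
The first term on the right forces geometric convergence. The second dominates
the mutual information. The only estimate used to obtain the inequality is
$\mathrm{KL}\ge0$.

\subsection*{Summary of Contributions}
\begin{itemize}
\item \textbf{A Proof from One Inequality:} We prove the collapse theorem for
all dimensions, all initializations and all $\beta>1$. The complete argument is
Appendix~\ref{app:main}. Matrices appear only to rewrite the updates in terms of
densities and to read off the limit.
\item \textbf{An Explicit Information Bound:} The mutual information, and with it
the usual disentanglement scores, is bounded at every step by an explicit
multiple of $\beta^{-t}$.
\item \textbf{Collapse without Gaussianity:} The same computation covers any
prior and any data distribution, for exact updates over unrestricted encoders and
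decoders started at finite relative entropy.
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Collapse in Linear Models.}
The theorem proved here is due to \citet{vww}, who take the stationarity
equations from \citet{vu}. We know of no proof other than theirs. Collapse
thresholds for related linear models were found by \citet{wang} and
\citet{ichikawa}. \citet{doutsas} determine when collapse is locally stable for
many latent families with affine decoders, keeping the other likelihood
parameters fixed.

\paragraph{Rate--Distortion Bounds.}
\citet{alemi} show that reconstruction loss plus KL penalty is at least the
entropy of the data. For $\beta>1$, a global minimizer therefore has zero KL
penalty whenever the decoder can represent the data distribution. This
identifies the optimum, but does not by itself show that an iteration reaches it.

\paragraph{Alternating Minimization.}
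Our technique is classical. Measuring an iteration by the relative entropy from
its limit goes back to \citet{arimoto} and \citet{csiszar}. The two identities in
Appendix~\ref{app:main} are instances of Csisz\'ar's Pythagorean identity and of
the three-point property of \citet{ct}; we verify both directly.
\citet{aubin} use related arguments to obtain rates for mirror descent, Sinkhorn's
algorithm and EM. It is also known that the optimal encoder is a tempered
posterior \citep{rezende}, and that at $\beta=1$ the alternation is tied to
iterative proportional fitting \citep{vargas}. The quantity $\KL{\Pi}{Q_t}$ is the
lautum information of \citet{palomar} with the latent marginal replaced by the
prior. Our contribution is to observe that for $\beta>1$ this quantity contracts,
and that the collapse theorem follows.

\section{Linear-Gaussian Framework}
\label{sec:framework}

We use the model of \citet{vww}. Logarithms are natural, and a law and its
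density share one symbol.

\subsection{Generative Model and Joint Laws}

Factors $V\sim\N(0,\Sigma_V)$ in $\R^s$, with $\Sigma_V\succ0$ diagonal, produce
data $Y=\Gamma V+\tilde Z$ in $\R^n$. The noise $\tilde Z\sim\N(0,\sigma^2I_n)$ is
independent of $V$, and $\sigma>0$. Thus $Y$ has law $\nu=\N(0,\SY)$ with
$\SY\succ0$. The latent $X\in\R^m$ has prior $\mu=\N(0,I_m)$. The encoder and
decoder are
\[
q(\cdot\mid y)=\N(By,\SW),\qquad p(\cdot\mid x)=\N(Ax,\SZ),\qquad \SW,\SZ\succ0,
\]
and $V\to Y\to X$ is a Markov chain. We work with three centered nondegenerate
Gaussian laws on $\R^m\times\R^n$:
\[
\Pi(x,y)=\mu(x)\,\nu(y),\qquad Q(x,y)=q(x\mid y)\,\nu(y),\qquad
P(x,y)=\mu(x)\,p(y\mid x).
\]
By construction, \emph{$P$ has the same $x$-marginal as $\Pi$, and $Q$ has the
same $y$-marginal as $\Pi$}. The trivial solution $(A,B,\SZ,\SW)=(0,0,\SY,I_m)$ is
the case $P=Q=\Pi$.

\subsection{Variational Objective and Stationarity Dynamics}

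Averaged over the data, the $\beta$-VAE objective is
$\mathcal L_\beta=-\E_Q\log p(Y\mid X)+\beta\,\KL{Q}{\Pi}$. One iteration takes an
encoder $(B,\SW)$ to a decoder $(A,\SZ)$, and then to a new encoder $(B',\SW')$:
\begin{align}
\SZ&=\bigl(\SY^{-1}+B^\top\SW^{-1}B\bigr)^{-1}, &
A&=\SZ B^\top\SW^{-1},\label{eq:dec}\\
\SW'&=\bigl(I_m+\beta^{-1}A^\top\SZ^{-1}A\bigr)^{-1}, &
B'&=\beta^{-1}\SW' A^\top\SZ^{-1}.\label{eq:enc}
\end{align}
Both steps keep the covariances positive definite. Without the primes, these are
the stationarity equations of \citet[Lemma~3.1]{vww}. We use them only as the
definition of the dynamics; for completeness, Appendix~\ref{app:stationary}
derives them from $\mathcal L_\beta$.

Start from any encoder. Write $Q_0,P_0,Q_1,P_1,\dots$ for the successive joint
laws, and $X_t$ for the latent produced by the $t$-th encoder. Put
$D_0=\KL{\Pi}{Q_0}$, which is finite because both laws are nondegenerate
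Gaussians.

\subsection{Informational Collapse from a One-Step Inequality}
\label{sec:collapse}

\begin{lemma}[One-Step Contraction]
\label{lem:step}
For every $t\ge0$,
\begin{equation}
\label{eq:step}
\KL{\Pi}{Q_t}\;\ge\;\KL{\Pi}{P_t}\;\ge\;
\beta\,\KL{\Pi}{Q_{t+1}}+(\beta-1)\,\KL{Q_{t+1}}{\Pi}.
\end{equation}
\end{lemma}

So the decoder step never increases the divergence from $\Pi$, and for $\beta>1$
the encoder step divides it by at least $\beta$.

\begin{theorem}[Informational Collapse; Vu, Wan and Wei]
\label{thm:main}
Let $\beta>1$. From every initial encoder, the iterates of
\eqref{eq:dec}--\eqref{eq:enc} satisfy
\[
(A,B,\SZ,\SW)\longrightarrow(0,0,\SY,I_m)
\qquad\text{and}\qquad I(X_t;V)\longrightarrow0 .
\]
\end{theorem}

Our proof gives the second conclusion in the explicit form
\begin{equation}
\label{eq:info}
I(X_{t+1};V)\;\le\;\frac{D_0}{\beta-1}\,\beta^{-t},\qquad t\ge0.
\end{equation}

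\noindent\textit{Proof Sketch.}
Update \eqref{eq:dec} says that $\log(P_t/Q_t)$ depends only on $x$, so its means
under $\Pi$ and $P_t$ agree. Update \eqref{eq:enc} says that
$\beta\log(Q_{t+1}/\Pi)-\log(P_t/\Pi)$ depends only on $y$, so its means under
$\Pi$ and $Q_{t+1}$ agree. Dropping one KL divergence from each equality gives
\eqref{eq:step}. Hence $Q_t$ and $P_t$ tend to $\Pi$, and \eqref{eq:info} follows
by data processing. Appendix~\ref{app:main} gives every step.

\paragraph{Order of Updates.}
A run that starts from a decoder is covered after its first encoder step. A run
that updates encoder and decoder simultaneously consists of two interleaved
alternating runs, so it has the same limit.

\paragraph{Rate for the Encoder Gain.}
The original proof also shows $B_t=O(\beta^{-t})$, which is asymptotically sharper
than what \eqref{eq:step} alone gives. This rate is easily recovered. Equations
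\eqref{eq:dec}--\eqref{eq:enc} imply $(\SW')^{-1}B'=\beta^{-1}\SW^{-1}B$, the
recursion of \citet{vww}. Since $\Sigma_{W,t}\to I_m$ by Theorem~\ref{thm:main},
we get $\beta^tB_t\to\Sigma_{W,0}^{-1}B_0$. Our proof of the theorem does not use
this recursion.

\section{Metric Degeneracy and Non-Gaussian Models}
\label{sec:consequences}

\subsection{Degeneracy of the Metrics}

For each factor $V_j$, the SAP score takes the gap between the two largest squared
correlations $S_{ij}$ of $V_j$ with a latent coordinate. MIG takes the gap between
the two largest mutual informations and divides by the entropy $H(V_j)$, assumed
nonzero. Both scores then average over $j$. The score $I_m$ assigns a group of
factors to each of the $m$ latent coordinates so as to maximize the sum of the $m$
mutual informations. The following is a quantitative form of
\citet[Corollary~4.1]{vww}.

\begin{corollary}[Metric Degeneracy]
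Let $\beta>1$, and let $\delta_t$ be the right side of \eqref{eq:info}. At
iteration $t+1$,
\[
\mathrm{SAP}\le2\delta_t,\qquad
|\mathrm{MIG}|\le\frac{\delta_t}{\min_j|H(V_j)|},\qquad I_m\le m\,\delta_t .
\]
\end{corollary}

\begin{proof}
The mutual information between a latent coordinate and any group of factors is at
most $I(X_{t+1};V)\le\delta_t$. For a single factor it equals
$-\frac12\log(1-S_{ij})\ge S_{ij}/2$. A gap between two nonnegative numbers is at
most the larger one.
\end{proof}

\subsection{Collapse for Arbitrary Priors and Data}

\citet{vww} list non-Gaussian priors as a direction for future work. Our argument
handles them when the encoder and decoder are unrestricted. Let $\mu$ and $\nu$ be
probability measures on standard Borel spaces, let $\Pi=\mu\otimes\nu$, and write
$Q_t=u_t\Pi$ and $P_t=r_t\Pi$. The updates become Bayes' rule and its tempered
form:
\begin{equation}
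\label{eq:general}
r_t(x,y)=\frac{u_t(x,y)}{\int u_t(x,\cdot)\,d\nu},\qquad
u_{t+1}(x,y)=\frac{r_t(x,y)^{1/\beta}}{\int r_t(\cdot,y)^{1/\beta}\,d\mu}.
\end{equation}

\begin{proposition}[Distribution-Free Collapse]
\label{prop:general}
Let $\beta>1$. Suppose that $Q_0=u_0\Pi$ has $y$-marginal $\nu$ and that
$D_0=\KL{\Pi}{Q_0}<\infty$. Then \eqref{eq:general} is well defined almost
everywhere and satisfies \eqref{eq:step}. Consequently
$\KL{\Pi}{Q_t}\le\beta^{-t}D_0$, and \eqref{eq:info} holds whenever
$V\to Y\to X_{t+1}$ is a Markov chain.
\end{proposition}

Only integrability remains to be checked; see Appendix~\ref{app:general}. The
hypothesis $D_0<\infty$ cannot simply be dropped. If $\mu$ and $\nu$ are uniform
on $\{0,1\}$, the encoder $X=Y$ is a fixed point for every $\beta$.

\section{Conclusion}

Informational collapse for $\beta>1$ follows from one inequality, obtained by
averaging each update rule under two laws with a common marginal. Linearity and
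Gaussianity serve only to keep the iterates in a finite-dimensional family. What
the argument does need is that the decoder step is the exact Bayes inverse of the
encoder and that the encoder step is the exact tempered posterior. It makes no
claim about gradient training, or about restricted families such as decoders with
fixed noise variance.

\begin{thebibliography}{99}

\bibitem[Alemi et~al.(2018)]{alemi}
A.~A. Alemi, B.~Poole, I.~Fischer, J.~V. Dillon, R.~A. Saurous and K.~Murphy.
Fixing a broken ELBO. \emph{ICML}, 2018.

\bibitem[Arimoto(1972)]{arimoto}
S.~Arimoto. An algorithm for computing the capacity of arbitrary discrete
memoryless channels. \emph{IEEE Trans. Inform. Theory}, 18:14--20, 1972.

\bibitem[Aubin-Frankowski et~al.(2022)]{aubin}
P.-C. Aubin-Frankowski, A.~Korba and F.~L\'eger. Mirror descent with relative
smoothness in measure spaces, with application to Sinkhorn and EM.
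\emph{NeurIPS}, 2022.

\bibitem[Csisz\'ar(1975)]{csiszar}
I.~Csisz\'ar. $I$-divergence geometry of probability distributions and
minimization problems. \emph{Ann. Probab.}, 3:146--158, 1975.

\bibitem[Csisz\'ar and Tusn\'ady(1984)]{ct}
I.~Csisz\'ar and G.~Tusn\'ady. Information geometry and alternating minimization
procedures. \emph{Statistics \& Decisions}, Supplement 1:205--237, 1984.

\bibitem[Doutsas and Figliuzzi(2026)]{doutsas}
D.~Doutsas and B.~Figliuzzi. Beyond Gaussian and Dirichlet $\beta$-VAEs: Critical
thresholds for the local stability of posterior collapse. arXiv:2612.25602, 2026.

\bibitem[Higgins et~al.(2017)]{higgins}
I.~Higgins et al. $\beta$-VAE: Learning basic visual concepts with a constrained
variational framework. \emph{ICLR}, 2017.

\bibitem[Ichikawa and Hukushima(2024)]{ichikawa}
Y.~Ichikawa and K.~Hukushima. Learning dynamics in linear VAE: Posterior collapse
threshold, superfluous latent space pitfalls, and speedup with KL annealing.
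\emph{AISTATS}, 2024.

\bibitem[Kingma and Welling(2014)]{kingma}
D.~P. Kingma and M.~Welling. Auto-encoding variational Bayes. \emph{ICLR}, 2014.

\bibitem[Palomar and Verd\'u(2008)]{palomar}
D.~P. Palomar and S.~Verd\'u. Lautum information.
\emph{IEEE Trans. Inform. Theory}, 54:964--975, 2008.

\bibitem[Rezende and Viola(2018)]{rezende}
D.~J. Rezende and F.~Viola. Taming VAEs. arXiv:1810.00597, 2018.

\bibitem[Vargas et~al.(2023)]{vargas}
F.~Vargas, S.~Padhy, D.~Blessing and N.~N\"usken. Transport meets variational
inference: Controlled Monte Carlo diffusions. arXiv:2307.01050, 2023.

\bibitem[Vu(2025)]{vu}
M.~Vu. PhD dissertation, Louisiana State University, 2025.
\url{https://repository.lsu.edu/gradschool_dissertations/6744/}.

\bibitem[Vu et~al.(2026)]{vww}
M.~Vu, X.~Wan and S.~Wei. Mutual information collapse explains disentanglement
failure in $\beta$-VAEs. arXiv:2602.09277, 2026.

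\bibitem[Wang and Ziyin(2022)]{wang}
Z.~Wang and L.~Ziyin. Posterior collapse of a linear latent variable model.
\emph{NeurIPS}, 2022.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Every expectation in this appendix is that of a quadratic polynomial under a
Gaussian law, and so is finite.

\subsection{One-Step Contraction}
\label{app:step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $Q,P,Q'$ for $Q_t,P_t,Q_{t+1}$. The terms of $f=\log(P/Q)$ that involve $y$
are
\[
y^\top\bigl[\SZ^{-1}A-B^\top\SW^{-1}\bigr]x
-\tfrac12\,y^\top\bigl[\SZ^{-1}-\SY^{-1}-B^\top\SW^{-1}B\bigr]y ,
\]
and both brackets vanish by \eqref{eq:dec}. Since $\Pi$ and $P$ have the same
$x$-marginal, $\E_\Pi f=\E_Pf$. That is,
\begin{equation}
\label{eq:id1}
\KL{\Pi}{Q}-\KL{\Pi}{P}=\KL{P}{Q}.
\end{equation}
The terms of $g=\beta\log(Q'/\Pi)-\log(P/\Pi)=(\beta-1)\log(Q'/\Pi)+\log(Q'/P)$
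that involve $x$ are
\[
x^\top\bigl[\beta(\SW')^{-1}B'-A^\top\SZ^{-1}\bigr]y
-\tfrac12\,x^\top\bigl[\beta(\SW')^{-1}-\beta I_m-A^\top\SZ^{-1}A\bigr]x ,
\]
and both brackets vanish by \eqref{eq:enc}. Since $\Pi$ and $Q'$ have the same
$y$-marginal, $\E_\Pi g=\E_{Q'}g$. That is,
\begin{equation}
\label{eq:id2}
\KL{\Pi}{P}-\beta\,\KL{\Pi}{Q'}=(\beta-1)\,\KL{Q'}{\Pi}+\KL{Q'}{P}.
\end{equation}
Dropping the nonnegative last terms of \eqref{eq:id1} and \eqref{eq:id2} gives
\eqref{eq:step}.
\end{proof}

\subsection{Informational Collapse}
\label{app:collapse}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\beta>1$, inequality \eqref{eq:step} gives
$\KL{\Pi}{P_t}\le\KL{\Pi}{Q_t}\le\beta^{-t}D_0$. Data processing, the chain rule
and \eqref{eq:step} then give \eqref{eq:info}:
\[
I(X_{t+1};V)\le I(X_{t+1};Y)
=\KL{Q_{t+1}}{\Pi}-\KL{\mathrm{Law}(X_{t+1})}{\mu}
\le\frac{\beta^{-t}D_0}{\beta-1}.
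\]

It remains to read off the parameters. Recall that
$\KL{\N(0,C)}{\N(0,C_t)}=\frac12\sum_i(\rho_i-1-\log\rho_i)$, where the $\rho_i$ are
the eigenvalues of the symmetric matrix $C^{1/2}C_t^{-1}C^{1/2}$. If this tends to
zero, then every $\rho_i\to1$, so $C_t\to C$. Hence the covariances of $Q_t$ and
$P_t$, which (omitting the index $t$) are
\[
\begin{bmatrix}B\SY B^\top+\SW&B\SY\\ \SY B^\top&\SY\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}I_m&A^\top\\ A&AA^\top+\SZ\end{bmatrix},
\quad\text{both tend to}\quad
\begin{bmatrix}I_m&0\\0&\SY\end{bmatrix}.
\]
The off-diagonal blocks give $B\to0$ and $A\to0$. The diagonal blocks then give
$\SW\to I_m$ and $\SZ\to\SY$.
\end{proof}

\section{Additional Proofs}

Nothing in this appendix is used in Appendix~\ref{app:main}.

\subsection{Stationary Points Are the Fixed Points}
\label{app:stationary}

Let $(A,B,\SZ,\SW)$ be arbitrary. Let $(\bar A,\bar\Sigma_Z)$ be the decoder that
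\eqref{eq:dec} assigns to $(B,\SW)$. Let $(B',\SW')$, with joint law $Q'$, be the
encoder that \eqref{eq:enc} assigns to $(A,\SZ)$.

By the computation of $f$ in Appendix~\ref{app:step}, the law of $Y$ given $X=x$
under $Q$ is $\N(\bar Ax,\bar\Sigma_Z)$. Put $\Sigma_X=B\SY B^\top+\SW\succ0$. As a
function of the decoder,
\[
\mathcal L_\beta=\tfrac12\tr\Bigl(\SZ^{-1}\bigl[\bar\Sigma_Z
+(A-\bar A)\Sigma_X(A-\bar A)^\top\bigr]\Bigr)+\tfrac12\log\det\SZ+\text{const}.
\]
The gradient in $A$ is $\SZ^{-1}(A-\bar A)\Sigma_X$. At $A=\bar A$, the gradient in
$\SZ$ is $\frac12\SZ^{-1}(\SZ-\bar\Sigma_Z)\SZ^{-1}$.

The function $g$ of Appendix~\ref{app:step} depends only on $y$, and
$\mathcal L_\beta=\beta\,\KL{Q}{Q'}+\E_\nu[g-\log\nu]$. So, as a function of the
encoder,
\[
\mathcal L_\beta=\tfrac\beta2\tr\Bigl((\SW')^{-1}\bigl[\SW
+(B-B')\SY(B-B')^\top\bigr]\Bigr)-\tfrac\beta2\log\det\SW+\text{const}.
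\]
The gradients in $B$ and $\SW$ are $\beta(\SW')^{-1}(B-B')\SY$ and
$\frac\beta2\bigl((\SW')^{-1}-\SW^{-1}\bigr)$.

All four gradients vanish exactly when
$(A,B,\SZ,\SW)=(\bar A,B',\bar\Sigma_Z,\SW')$, that is, at the fixed points of
\eqref{eq:dec}--\eqref{eq:enc}. By Theorem~\ref{thm:main}, the trivial solution is
therefore the only stationary point when $\beta>1$. \qed

\subsection{Proof of Proposition~\ref{prop:general}}
\label{app:general}

For a probability density $w$ with respect to $\Pi$, the condition
$\KL{\Pi}{w\Pi}<\infty$ is equivalent to $\log w\in L^1(\Pi)$. Assume it, and let
$0<a\le1$. Jensen's inequality and the bound $w^a\le1+w$ give
\[
a\int\log w\,d\mu\;\le\;\log\int w^a\,d\mu\;\le\;\int w\,d\mu .
\]
The outer expressions are $\nu$-integrable, hence so is the middle one. The same
holds with $\mu$ and $\nu$ exchanged.

Apply this alternately to $(w,a)=(u_t,1)$ and $(w,a)=(r_t,1/\beta)$. By induction
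from $D_0<\infty$, the denominators in \eqref{eq:general} have integrable
logarithms, and $\log r_t,\log u_{t+1}\in L^1(\Pi)$. In particular the updates are
well defined. The functions of Appendix~\ref{app:step} are now
\[
f(x)=-\log\int u_t(x,\cdot)\,d\nu\ \in L^1(\mu),\qquad
g(y)=-\beta\log\int r_t(\cdot,y)^{1/\beta}\,d\mu\ \in L^1(\nu).
\]
Since $P_t$ has $x$-marginal $\mu$ and $Q_{t+1}$ has $y$-marginal $\nu$, we again
have $\E_\Pi f=\E_{P_t}f$ and $\E_\Pi g=\E_{Q_{t+1}}g$. Under $Q_{t+1}$, each
summand of $g=(\beta-1)\log(Q_{t+1}/\Pi)+\log(Q_{t+1}/P_t)$ has an integrable
negative part, as the integrand of a KL divergence always does. The expectation
therefore splits. Thus \eqref{eq:id1} and \eqref{eq:id2} hold with all terms
finite, which proves \eqref{eq:step}. The first paragraph of
Appendix~\ref{app:collapse} gives the remaining claims. \qed

\end{document}
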